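\documentclass[a4paper,11pt]{article}
\usepackage{indentfirst}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Residuals and the Cost of A Posteriori Error Estimates
for Functions of Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many matrix-vector products are needed to decide whether a given
vector $y$ is close to $f(A)v$, where $A$ is real symmetric with spectrum in a
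known interval, $f$ is continuous, $\norm{v}=1$ and arithmetic is exact. A test
must accept errors up to $\delta$ and reject errors above $\eps$. For
$0<\delta<\eps$ we prove that the worst-case cost of the best adaptive randomized
test equals, within a factor of two, the least degree of a polynomial residual, a
notion that extends the residual norm of a linear system. For $e^{-\tau A}v$ with
$spec(\tau A)\subset[0,L]$, $L\geq20$ and $e^{-L}\leq\eps\leq0.1$, we determine
this cost up to absolute constants for every $\delta\leq\eps/2$. As long as
$\delta$ is at least a fixed power of $\eps$, it is of order
$\sqrt{L\log(1/\eps)}$, the cost of computing $e^{-\tau A}v$ afresh. At $\delta=0$
it is of order $L^{1/3}\log^{2/3}(1/\eps)$. So the exponential has no counterpart
of the cheap residual of a linear system. We then allow auxiliary vectors, such as
a Krylov basis, to be supplied with $y$. For analytic $f$, the best worst-case
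accuracy that $k$ products can certify deterministically is the error of best
rational approximation of degree $k$, up to a power of its logarithm. For the
exponential of positive semidefinite matrices of arbitrary norm it is
$(9.28903\ldots)^{-k+o(k)}$.
\end{abstract}

\section{Introduction}

The action $f(A)v$ of a function of a large matrix on a vector is required in
exponential integrators, wave propagation, sampling and network analysis; see the
surveys \cite{survey,GKL}. It is usually approximated by a polynomial or rational
Krylov subspace method \cite{Saad,HL,Guettel}, and one must then decide whether the
computed vector $y$ is accurate enough.

For the linear system, that is, for $f(x)=1/x$, one product with $A$ gives the
residual $v-Ay$, which determines the error up to the condition number of $A$.
It does not matter how $y$ was obtained. A rational function $f=p/q$ has the
similar residual $q(A)y-p(A)v$; see, e.g., \cite{CGW}. Nothing comparable is in use
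for the exponential or the trigonometric functions. Jia and Lv \cite{JiaLv} single
out this absence as a central difficulty of the subject, and it is also the starting
point of \cite{BGH}.

Several substitutes have been developed. Saad \cite{Saad} expanded the error of the
Arnoldi approximation to $e^Av$ in a series and proposed its first term as an
estimate. Jia and Lv \cite{JiaLv} extended the expansion to other functions and to
Krylov-like decompositions, and analyzed this estimate and the generalized
residual. Guaranteed bounds are given in \cite{JAK,FS,CGMM}. The residual of the
underlying differential equation is used in \cite{DGK,BGH,KS}. Each of these needs
more than $y$, namely a Krylov decomposition or a whole trajectory. They leave two
questions open. Is there an inexpensive estimate that depends on $A$, $v$ and $y$
alone? And if further information is supplied, how few products can guarantee a given
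accuracy?

In this paper we answer both questions for real symmetric matrices with spectrum in
a known interval, in exact arithmetic and in the worst case over matrices of all
orders. Let $\norm{v}=1$, and let $C(\delta,\eps)$ be the least number of products
with which an algorithm can distinguish $\norm{f(A)v-y}\leq\delta$ from
$\norm{f(A)v-y}>\eps$. The algorithm may be adaptive and randomized.

Our first result, Theorem~\ref{thm:equiv}, holds for every continuous $f$ and
$0<\delta<\eps$. It says that any such algorithm can be replaced, at no more than
four times the cost, by the evaluation of a fixed quadratic form in the vectors
$A^jv$ and $A^jy$. We call this form a residual. The existence of a good error
estimate thus becomes a problem about three scalar polynomials. It follows that the
cost of recognizing the exact answer stays bounded as $\eps\to0$ only for rational
$f$, and that the cost for $\cos(\tau A)v$ and $\sin(\tau A)v$ grows linearly
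in $\tau$.

Our second result, Theorem~\ref{thm:exp}, solves the scalar problem for
$e^{-\tau A}v$ with $spec(\tau A)\subset[0,L]$. Put $\ell=\log(1/\eps)$ and
$\Lambda=\log(1/\delta)$. For $L\geq20$, $\log10\leq\ell\leq L$ and
$\delta\leq\eps/2$, we prove that
\begin{equation}\label{law}
C(\delta,\eps)\asymp
\ell\,\sqrt{\frac{L\log(e\Lambda/\ell)}{\Lambda}}+L^{1/3}\ell^{2/3},
\end{equation}
where the first term is absent if $\delta=0$. Computing $e^{-\tau A}v$ takes
$O(\sqrt{L\ell})$ products. Hence an estimate that sees only $A$, $v$ and $y$, and
overestimates the error by at most a fixed power of $1/\eps$, is as expensive as
solving the problem again, up to a constant factor. Cheaper estimates exist if more
overestimation is allowed, but none beats the cube-root term.

Our third result, Theorem~\ref{thm:cert}, concerns deterministic guarantees based on
the action of $A$ on a freely chosen $k$-dimensional subspace. For analytic $f$,
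no subspace is substantially better in the worst case than a rational Krylov
subspace. For the exponential of positive semidefinite matrices of arbitrary norm,
the number of products needed is asymptotic to $\log(1/\eps)/\log(9.28903\ldots)$
as $\eps\to0$.

The closest earlier results are lower bounds for \emph{computing} $f(A)v$ or
$\mathrm{tr}\,f(A)$ from matrix-vector products. They go back to Nemirovsky and
Yudin \cite{NY} for deterministic methods. For randomized methods they are due to
Chewi et al.\ \cite{Chewi} and Derezi\'nski, Epperly and Meyer \cite{DEM}. From these
papers we take the ideas of matching moments by duality and of simulating an adaptive
algorithm by a block Krylov method. Their bounds rest on polynomial approximation of
$f$ and do not apply when a candidate answer is given, as $f(x)=1/x$ shows. A link
between rational approximation and a stronger kind of query algorithm is known in
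quantum complexity \cite{MdW}. The restricted range inequalities and fast decreasing
polynomials used in Section~\ref{sec:4} are standard tools \cite{ST}, and the Hankel
matrix in Section~\ref{sec:5} is that of the Carath\'eodory--Fej\'er method
\cite{TG}.

The remaining sections are arranged as follows. Section~\ref{sec:2} defines tests and
residuals, and Section~\ref{sec:3} proves their equivalence. Section~\ref{sec:4}
establishes (\ref{law}). Section~\ref{sec:5} treats certificates, and
Section~\ref{sec:6} contains concluding remarks.

We write $\norm{\cdot}$ for the Euclidean norm, $spec(A)$ for the spectrum, $T_n$ for
the Chebyshev polynomial of degree $n$, and $\log$ for the natural logarithm. The
symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants. Unless
stated otherwise, $\Omega=[a,b]$ with $a<b$, and $f:\Omega\to\R$ is continuous.

\section{Tests and residuals for $f(A)v$}\label{sec:2}

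In this section we fix the model of computation and introduce the residuals that
describe it.

\subsection{Tests and error estimates}

An \emph{input} is a triple $(A,v,y)$, where $A\in\R^{N\times N}$ is symmetric,
$spec(A)\subset\Omega$, $v,y\in\R^N$ and $\norm{v}=1$. Its error is $E=f(A)v-y$.

\begin{defn}\label{def:test}
Let $0\leq\delta<\eps$. A \emph{$(\delta,\eps)$-test with $k$ products} is an
algorithm that reads $v$ and $y$, obtains the products $Az_1,\ldots,Az_k$, and then
accepts or rejects. Each $z_t$, and the decision, may depend measurably on everything
seen so far and on random numbers. The algorithm must accept with probability at least
$2/3$ if $\norm{E}\leq\delta$, and reject with probability at least $2/3$ if
$\norm{E}>\eps$. We denote by $C(\delta,\eps)$ the least $k$ that suffices for
all $N$.
\end{defn}

Lower bounds for tests are lower bounds for error estimates. Indeed, if an estimate
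$\xi$ satisfies
\begin{equation}\label{estimate}
\norm{E}\leq\xi\leq K\norm{E}+\eps/2
\end{equation}
with $K\geq1$ and probability at least $2/3$, then accepting when $\xi\leq\eps$ is an
$(\eps/(2K),\eps)$-test. Our upper bounds for specific functions use the following
classical construction.

\begin{prop}\label{prop:classical}
Let $p,q$ be real polynomials of degree at most $d$ such that, on $\Omega$,
\begin{equation}\label{pq}
q\geq1,\qquad \delta q\leq\eps/2,\qquad \abs{qf-p}\leq\eps/4 .
\end{equation}
Then there is a deterministic $(\delta,\eps)$-test with $d$ products.
\end{prop}

\begin{proof}
Horner's rule gives $r=p(A)v-q(A)y$ with $d$ products, and
$\norm{r-q(A)E}\leq\eps/4$. Thus $\norm{r}\leq3\eps/4$ if $\norm{E}\leq\delta$, and
$\norm{r}>3\eps/4$ if $\norm{E}>\eps$.
\end{proof}

The choice $q=1$, which is allowed if $\delta\leq\eps/2$, amounts to recomputing
$f(A)v$.

\subsection{Residuals}

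\begin{defn}\label{def:res}
A \emph{form of degree $d$} is an expression
$$
R(x,u,g)=P_0(x)u^2-2P_1(x)ug+P_2(x)g^2
$$
with real polynomials $P_i$ of degree at most $2d$. It is a
\emph{$(K,\eta)$-residual} for $f$ if
\begin{equation}\label{res}
(g-f(x)u)^2\leq R(x,u,g)\leq K^2(g-f(x)u)^2+\eta^2u^2
\qquad(x\in\Omega,\ u,g\in\R).
\end{equation}
For $0<\delta<\eps$ we denote by $D(\delta,\eps)$ the least degree of a
$(K,\eta)$-residual with $K^2\delta^2+\eta^2\leq\eps^2$.
\end{defn}

With a residual we associate the number
$$
\xi^2=v^TP_0(A)v-2v^TP_1(A)y+y^TP_2(A)y .
$$
It is computable from the vectors $A^jv$, $A^jy$ with $j\leq d$, hence with $2d$
products. Summing (\ref{res}) over an orthonormal eigenbasis of $A$ gives
\begin{equation}\label{twosided}
\norm{E}^2\leq\xi^2\leq K^2\norm{E}^2+\eta^2 .
\end{equation}
For $f(x)=1/x$ and $a>0$, the form $R=(xg-u)^2/a^2$ is a $(b/a,0)$-residual of degree
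one, and $\xi=\norm{Ay-v}/a$.

\begin{prop}\label{prop:res}
Every $(K,\eta)$-residual satisfies, on $\Omega$,
$$
1\leq P_2\leq K^2,\qquad
\abs{\sqrt{P_0}-\abs{f}\sqrt{P_2}}\leq\eta,\qquad
\abs{f-P_1/P_2}\leq\eta .
$$
\end{prop}

\begin{proof}
Taking $u=0$ in (\ref{res}) gives the first claim. For fixed $x$, the form $R$ is a
positive semidefinite inner product on pairs $(u,g)$. The pairs $(1,0)$ and $(0,1)$
have lengths $\sqrt{P_0}$ and $\sqrt{P_2}$, and $(1,f(x))$ has length at most $\eta$.
The triangle inequality gives the second claim. The Cauchy--Schwarz inequality for
$(1,f(x))$ and $(0,1)$ gives $\abs{P_2f-P_1}\leq\eta\sqrt{P_2}\leq\eta P_2$.
\end{proof}

\section{The equivalence of tests and residuals}\label{sec:3}

In this section we prove that an arbitrary test can be replaced by a residual. The
\emph{moments of order $j$} of an input are the three numbers $v^TA^jv$, $v^TA^jy$ and
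$y^TA^jy$. The first lemma shows that, when there is no residual, the low order
moments cannot decide the size of the error.

\begin{lem}\label{lem:dual}
Let $0<\delta<\eps$ and $0\leq d<D(\delta,\eps)$. Then there are two inputs, with
diagonal matrices of order $6d+4$, whose moments of orders $0,\ldots,2d$ agree and
whose errors have norms $\leq\delta$ and $>\eps$, respectively.
\end{lem}

\begin{proof}
Consider finite lists of triples $(x_i,u_i,g_i)\in\Omega\times\R^2$. A list describes
a diagonal matrix and two vectors, without normalization. Let $\mathbf m\in\R^{6d+3}$
be the vector of its moments up to order $2d$, and put
$\nu=\sum u_i^2$ and $\rho=\sum(g_i-f(x_i)u_i)^2$. Note that $\nu$ is an entry of
$\mathbf m$. Since lists can be concatenated and scaled, the pairs $(\mathbf m,\rho)$
form a convex cone in $\R^{6d+4}$. By Carath\'eodory's theorem each of its points
comes from a list of length $6d+4$.

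Let $\mathcal Y$ be the set of vectors $\mathbf m$ of lists with
$\rho\leq\delta^2\nu$, and $\mathcal Z$ that of lists with $\rho>\eps^2\nu$. Both sets
are nonempty, convex and invariant under positive scaling. Suppose that
$\mathbf m\in\mathcal Y\cap\mathcal Z$. If $\nu=0$, membership in $\mathcal Y$ forces
$\mathbf m=0$, which is not in $\mathcal Z$. So we can scale to $\nu=1$, and we obtain
the two inputs. It remains to show that the sets cannot be disjoint.

If they are, some nonzero linear functional is $\leq0$ on $\mathcal Y$ and $\geq0$ on
$\mathcal Z$. It has the shape $\sum_iQ(x_i,u_i,g_i)$ for a nonzero form $Q$ of degree
$d$. Put $\psi_t(x,u,g)=(g-f(x)u)^2-t^2u^2$. The pairs $(\sum\psi_\delta,\sum Q)$ form
a convex cone in the plane that misses the open quadrant $(-\infty,0)\times(0,\infty)$.
Separating the two gives $\alpha,\beta\geq0$, not both zero, with
$\beta Q\leq\alpha\psi_\delta$ everywhere. Here $\beta>0$, because
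$\psi_\delta(x,1,f(x))<0$. In the same way the cone of pairs $(\sum\psi_\eps,\sum Q)$
misses $(0,\infty)\times(-\infty,0)$, and $\psi_\eps(x,0,1)>0$. We conclude that
$$
\mu\,\psi_\eps\leq Q\leq\lambda\,\psi_\delta\quad\text{on }\Omega\times\R^2
$$
for some $\mu,\lambda\geq0$. If $\mu=0$, evaluation at $(x,1,f(x))$ gives $\lambda=0$
and hence $Q=0$, which is false. So we may take $\mu=1$, and the same evaluation gives
$\lambda\delta^2\leq\eps^2$. Then $R=Q+\eps^2u^2$ satisfies (\ref{res}) with
$K^2=\lambda$ and $\eta^2=\eps^2-\lambda\delta^2$. This contradicts
$d<D(\delta,\eps)$.
\end{proof}

The second lemma shows that, in high dimension, a test learns almost nothing beyond
the moments. The simulation in its proof is a variant of the one in \cite{Chewi,DEM},
adapted to given vectors that are correlated with $A$.

\begin{lem}\label{lem:hide}
Let $0\leq\delta<\eps$. Suppose that two inputs of order $M$ have the same moments of
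orders $0,\ldots,4k$, and errors of norms $\leq\delta$ and $>\eps$. Then there is no
$(\delta,\eps)$-test with $k$ products.
\end{lem}

\begin{proof}
Let $x_1,\ldots,x_m$, $m\leq2M$, be the distinct eigenvalues of the two matrices. Put
$$
n=k+3+9mk(k+3),\qquad N=mn,\qquad \Delta=x_1I_n\oplus\cdots\oplus x_mI_n .
$$
The moments and the error norm of an input depend only on the $2\times2$ Gram matrices
of the components of $v,y$ in the eigenspaces. We may therefore take the inputs to be
$(\Delta,v_s,y_s)$, $s=0,1$, where $B_s=[v_s,y_s]$ is nonzero only in the first two
rows of each block.

We have $B_0^TB_0=B_1^TB_1$. Let $O$ be uniformly distributed among the orthogonal
matrices with $OB_0=B_s$, and run the test on $(O^T\Delta O,v_0,y_0)$. This input has
the same error norm as input $s$. We show that the acceptance probabilities for $s=0$
and $s=1$ differ by less than $1/3$. This is clear for $k=0$, so let $k\geq1$.

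\emph{Step 1: simulation.} Let $W=[w_1,\ldots,w_k]$ be a standard Gaussian $N\times k$
matrix, and put
$$
X=[B_s,W],\qquad \mathcal X=[X,\Delta X,\ldots,\Delta^kX],\qquad
\Gamma_s=\mathcal X^T\mathcal X .
$$
We sample $O$ gradually. After $t$ products it has been fixed on a subspace
$\mathcal S_t$, starting from $\mathcal S_0=range(B_0)$. By invariance of Haar measure,
$O$ is conditionally uniform among the orthogonal extensions of this restriction.

When the test asks for the product with $z_t$, choose by a fixed rule a unit vector
$b_t\perp\mathcal S_{t-1}$ such that $z_t\in\mathcal S'=\mathcal S_{t-1}+span\{b_t\}$.
The vector $Ob_t$ is uniform on the unit sphere of $(O\mathcal S_{t-1})^\perp$. We
generate it by projecting $w_t$ onto this space and normalizing. Now $h=\Delta Oz_t$
is determined. Write $h=h_1+h_2$ with $h_1\in O\mathcal S'$ and
$h_2\perp O\mathcal S'$. The answer is
$$
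O^Th=O^Th_1+\norm{h_2}b_t' ,
$$
where $O^Th_1$ is determined and $b_t'$ is uniform on the unit sphere of
$\mathcal S'^{\perp}$. We generate $b_t'$ from fresh random numbers, and add it to
$\mathcal S'$ if $h_2\neq0$. This defines $\mathcal S_t$.

By induction, $O\mathcal S_t\subset range[X,\Delta X,\ldots,\Delta^tX]$. Represent the
vectors of $O\mathcal S_t$ by their coefficients with respect to the columns of
$\mathcal X$. Multiplication by $\Delta$ shifts the coefficients, and all inner products
are computed from $\Gamma_s$. Hence the whole run can be generated from $\Gamma_s$ and
independent random numbers, by a rule that does not depend on $s$. It suffices to show
that the laws of $\Gamma_0$ and $\Gamma_1$ have total variation distance less than
$1/3$.

\emph{Step 2: comparison of the Gram matrices.} The matrix $\Gamma_s$ has three kinds
of entries, with $0\leq j\leq2k$ in each case. The entries $B_s^T\Delta^jB_s$ do not
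depend on $s$. The array $\Xi_s=(B_s^T\Delta^jW)_j$ is centered Gaussian. Its columns
are independent and have covariance blocks $B_s^T\Delta^{j+j'}B_s$ with $j+j'\leq4k$,
so its law does not depend on $s$ either. Finally,
$W^T\Delta^jW=\sum_ix_i^jS_i$, where $S_i=W_i^TW_i$ and $W_i$ is the $i$th block of $n$
rows of $W$.

Let $G_i$ consist of the first two rows of $W_i$. Then $\Xi_s$ is a function of
$G=(G_i)$. Let $\mathcal I$ be the mutual information of $G$ and $S=(S_i)$. By
Pinsker's inequality, the law of $(\Xi_s,S)$ is within $\sqrt{\mathcal I/2}$ of the
product of its marginals, and this product is the same for $s=0,1$. So the distance to
be bounded is at most $\sqrt{2\mathcal I}$.

The matrix $S_i-G_i^TG_i$ is independent of $G_i$ and is Wishart with $n-2$ degrees of
freedom. Hence $\mathcal I=m(H_n-H_{n-2})$, where $H_n$ is the entropy of the standard
$k\times k$ Wishart law with $n$ degrees of freedom. With the digamma function $\Psi$
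and a constant $c_k$ independent of $n$, the Wishart density gives
$$
H_n=c_k+\frac{nk}2+\sum_{i=1}^k\left[\log\Gamma\Big(\frac{n+1-i}2\Big)
-\frac{n-k-1}2\,\Psi\Big(\frac{n+1-i}2\Big)\right].
$$
Put $a_i=(n-1-i)/2$. From $\Psi(t+1)=\Psi(t)+1/t$ and $\log t-\Psi(t)\leq1/t$ we get
$$
H_n-H_{n-2}=\sum_{i=1}^k\left[\log a_i-\Psi(a_i)+\frac{k-i}{2a_i}\right]
\leq\frac{k(k+3)}{2(n-k-1)} .
$$
The choice of $n$ now gives $2\mathcal I<1/9$.
\end{proof}

\begin{theorem}\label{thm:equiv}
Let $f$ be continuous on $\Omega$.

{\rm (a)} For $0<\delta<\eps$,
$$
\tfrac12D(\delta,\eps)\leq C(\delta,\eps)\leq2D(\delta,\eps),
$$
and the upper bound is achieved by a deterministic test.

{\rm (b)} If there is a $(0,\eps)$-test with $k$ products, then for every $\eta>\eps$
there is a $(K,\eta)$-residual of degree $2k$ with some finite $K$.
\end{theorem}

\begin{proof}
(a) By (\ref{twosided}), accepting when $\xi\leq\eps$ is a test with
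$2D(\delta,\eps)$ products. If $2k<D(\delta,\eps)$, then Lemma~\ref{lem:dual} with
$d=2k$ and Lemma~\ref{lem:hide} exclude a test with $k$ products.

(b) If there is no such residual, then $D(\delta,\eta)>2k$ for all $\delta\in(0,\eta)$.
Lemma~\ref{lem:dual} gives pairs of inputs of the fixed order $12k+4$. In each pair the
two vectors $y$ have the same norm, which is at most $\max\abs{f}+\delta$. A subsequence
therefore converges as $\delta\to0$. The limiting inputs have the same moments up to
order $4k$ and errors of norms $0$ and $\geq\eta>\eps$. This contradicts
Lemma~\ref{lem:hide}.
\end{proof}

\begin{rem}
The matrices that defeat a test with $k\geq1$ products have order $O(k^4)$, whatever
$f$, $\delta$ and $\eps$ are. The lower bounds also apply to any class of nonsymmetric
or complex matrices that contains the real symmetric ones with spectrum in $\Omega$,
as long as products are taken with real vectors.
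\end{rem}

\begin{cor}\label{cor:rational}
The numbers $C(0,\eps)$ are bounded as $\eps\to0$ if and only if $f$ is a rational
function on $\Omega$.
\end{cor}

\begin{proof}
If $f=p/q$, normalize $q\geq1$ on $\Omega$ and use Proposition~\ref{prop:classical}.
If $C(0,\eps)\leq k$ for all $\eps$, then Theorem~\ref{thm:equiv}(b) and
Proposition~\ref{prop:res} show that the error of best rational approximation of type
$(4k,4k)$ to $f$ is zero. This error is attained \cite[Ch.~5]{Cheney}.
\end{proof}

\begin{cor}\label{cor:trig}
Let $f(x)=\cos\tau x$ or $\sin\tau x$ with $\tau>0$, and put $\omega=\tau(b-a)$. For
$\eps<1$ and $0\leq\delta\leq\eps/2$,
$$
\frac{\omega}{4\pi}-\frac12\leq C(\delta,\eps)\leq4\omega+\log(4/\eps).
$$
\end{cor}

\begin{proof}
A test with $k$ products is also a $(0,\eps)$-test, so it yields a residual of degree
$2k$ with $\eta<1$. By Proposition~\ref{prop:res}, $P_1$ has the sign of $f$ wherever
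$\abs{f}=1$. Thus $P_1$ has at least $\omega/\pi-2$ zeros, while $\deg P_1\leq4k$. For
the upper bound take $q=1$ in (\ref{pq}), and let $p$ be the Taylor polynomial of
degree $n-1$ at the midpoint of $\Omega$. Its error is at most
$(\omega/2)^n/n!\leq e^{-n}$ for $n\geq4\omega$.
\end{proof}

\section{Matching bounds for $e^{-\tau A}v$}\label{sec:4}

In this section we absorb $\tau$ into $A$, so that $f(x)=e^{-x}$ and $\Omega=[0,L]$.
We put
$$
\ell=\log\frac1\eps,\qquad \Lambda=\log\frac1\delta,\qquad
w=\frac{\Lambda}{\log(e\Lambda/\ell)},
$$
with $w=\infty$ if $\delta=0$. Note that $\ell\leq w\leq\Lambda$.

\begin{theorem}\label{thm:exp}
Let $L\geq20$, $e^{-L}\leq\eps\leq1/10$ and $0\leq\delta\leq\eps/2$. Then
\begin{equation}\label{law2}
C(\delta,\eps)\asymp\ell\sqrt{L/w}+(L\ell^2)^{1/3}.
\end{equation}
The upper bound is achieved by a deterministic test that evaluates
$\norm{p(A)v-q(A)y}$ for suitable polynomials $p,q$.
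\end{theorem}

\begin{rem}
In this range $e^{-x}$ has a polynomial approximation on $[0,L]$ with error $\eps/4$ and
degree $O(\sqrt{L\ell})$; see \cite[Theorem~4.1]{SV} and also \cite{HL}. If
$\delta\geq\eps^c$, then $w\leq c\ell$ and $C(\delta,\eps)\gtrsim\sqrt{L\ell/c}$. So
every estimate (\ref{estimate}) with $K$ bounded by a fixed power of $1/\eps$ costs a
fixed fraction of a new computation. If $K$ is only required to be bounded by a power
of $L$, as the factor $b/a$ is for a linear system, the cost is still at least of order
$\sqrt{L/\log L}$. The estimates in \cite{Saad,JiaLv,JAK} avoid this cost because they
reuse the Krylov decomposition.
\end{rem}

We use two classical facts \cite{BE}. Let $P$ have degree at most $n$, with
$\abs{P}\leq1$ on $[-1,1]$. Then $\abs{P(t)}\leq T_n(\abs{t})$ for real $\abs{t}\geq1$,
and we recall that $T_n(t)\leq(2t)^n$ for $t\geq1$ and $T_n(1+2t)\leq e^{2n\sqrt t}$ for
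$t\geq0$. Moreover, V.~A.~Markov's inequality gives
$\abs{P^{(J)}}\leq n^{2J}/(2J-1)!!$ on $[-1,1]$.

\subsection{The lower bound}

The idea is that $P_0$ must follow $e^{-2x}P_2$. A bound on either the degree or the
size of $P_2$ forces $e^{-2x}P_2$ to decay quickly, and $P_0$ needs a high degree to do
the same.

Assume first that $8\ell\leq L$, and take a test with $k$ products. By
Theorem~\ref{thm:equiv} there is a $(K,3\eps/2)$-residual with $\deg P_i\leq n=4k$, and
with $K\leq e^\Lambda$ if $\delta>0$. Put $\sigma^2=4n^2/L$. Call an integer $J\geq1$
\emph{admissible} if $J>n$ or $J^J\geq K^2\sigma^{2J}$.

\begin{lem}\label{lem:lower}
If $J\leq L/12$ is admissible, then $2\sigma^2\max\{6J,4\ell\}\geq\ell^2$.
\end{lem}

\begin{proof}
Let $P$ be the Taylor polynomial of $P_2$ at $0$ of degree $J-1$. We claim that
\begin{equation}\label{taylor}
\abs{P_2(x)-P(x)}\leq e^x\qquad(0\leq x\leq L).
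\end{equation}
If $J>n$, then $P=P_2$. Otherwise we use $0\leq P_2\leq K^2$, Markov's inequality and
$(2J-1)!!\geq(J/2)^J$ to get
$$
\abs{P_2(x)-P(x)}\leq\frac{x^J}{J!}\,\frac{(2n^2/L)^J}{(2J-1)!!}\,K^2
\leq e^xK^2\Big(\frac{\sigma^2}{J}\Big)^J\leq e^x .
$$

Let $G(x)=e^{-x}\sqrt{P_2(x)}$ and $M=\max_{[0,L]}G\geq1$. By (\ref{taylor}),
$\abs{P}\leq2M^2e^{2J}$ on $[0,J]$. The Chebyshev bound on this interval gives
$$
\abs{P(x)}\leq2M^2e^{2J}(4x/J)^J\leq2M^2e^x\qquad(x\geq6J),
$$
because $2+\log(4t)\leq t$ for $t\geq6$. Using (\ref{taylor}) again, we find
$G(x)^2\leq3M^2e^{-x}$ on $[6J,L]$. Put $X=\max\{6J,4\ell\}\leq L/2$. On $[X,L]$ we then
have $G\leq\sqrt3M\eps^2\leq M\eps/2$. In particular, $G$ attains its maximum at some
$x_*\in[0,X]$.

Proposition~\ref{prop:res} gives $|\sqrt{P_0}-G|\leq3\eps/2$. Therefore
$\sqrt{P_0}\leq2M\eps$ on $[X,L]$, while $\sqrt{P_0(x_*)}\geq0.85M$. The Chebyshev bound
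for $P_0$ on $[X,L]$ yields
$$
e^\ell\leq\Big(\frac{0.85}{2\eps}\Big)^2
\leq T_n\Big(1+\frac{2X}{L-X}\Big)\leq e^{\sigma\sqrt{2X}},
$$
which is the assertion.
\end{proof}

We apply the lemma twice. First take $J=n+1$. If $J>L/12$, then $n\geq L/24$. Otherwise
the lemma shows that $n\geq1$ and $8n^2\max\{12n,4\ell\}\geq L\ell^2$. Since
$L\geq\sqrt{L\ell}\geq(L\ell^2)^{1/3}$, in all cases
\begin{equation}\label{cube}
n\gtrsim(L\ell^2)^{1/3}.
\end{equation}

Next we prove $n\gtrsim\ell\sqrt{L/w}$. This follows from (\ref{cube}) if $w\geq L/100$,
and from the definition of $\sigma$ if $\sigma^2\geq\ell^2/w$. In the remaining case
take $J=\lceil4w\rceil\leq5w\leq L/12$, and put $s=\Lambda/\ell\geq1$. As
$\log^2(es)\leq4s/e$, we have
$$
\frac J{\sigma^2}\geq\frac{4w^2}{\ell^2}=\frac{4s^2}{\log^2(es)}\geq es,
\qquad
J\log\frac J{\sigma^2}\geq4\Lambda\geq\log K^2 .
$$
So $J$ is admissible. The lemma gives $60\sigma^2w\geq\ell^2$, that is,
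$n\gtrsim\ell\sqrt{L/w}$.

Finally, let $L/8<\ell\leq L$. A $(\delta,\eps)$-test is then a $(0,e^{-L/8})$-test, and
$e^{-L/8}\leq1/10$. By (\ref{cube}) it uses $\gtrsim L$ products, and both terms in
(\ref{law2}) are at most $L$. This completes the proof of the lower bound.

\subsection{The upper bound}

For an integer $m\geq1$ define the polynomial
$$
F_m(x)=\frac{1-T_m(1-2x/L)}{2m^2x/L}
$$
of degree $m-1$. With $x=L\sin^2\theta$ it is the normalized Fej\'er kernel
$$
F_m=\frac{\sin^2m\theta}{m^2\sin^2\theta}
=1-\frac2{m^2}\sum_{i,i'=1}^m\sin^2\big((i-i')\theta\big).
$$
Put $h=L/m^2$. Since $\abs{\sin i\theta}\leq\abs{i}\abs{\sin\theta}$, we have on $[0,L]$
\begin{equation}\label{fejer}
0\leq F_m\leq\min\{1,h/x\},\qquad F_m\geq1-\frac x{3h}.
\end{equation}
In particular, $F_m\geq e^{-x/h}$ for $x\leq2h$.

\begin{lem}\label{lem:upper}
Let $j=\lceil\ell\rceil+3$ and $8j\leq h_0\leq L$. There are polynomials $p,q$ of degree
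at most $4j\sqrt{L/h_0}+22h_0$ such that, on $[0,L]$,
$$
q\geq1,\qquad\abs{qe^{-x}-p}\leq\eps/4,\qquad\log q\leq45h_0\log(8h_0/\ell).
$$
\end{lem}

\begin{proof}
Choose
$$
m=\big\lceil\sqrt{L/h_0}\,\big\rceil,\quad h=\frac L{m^2},\quad
J=\lceil21h\rceil,\quad m'=\Big\lceil\frac{mj}J\Big\rceil,\quad h'=\frac L{m'^2}.
$$
Then $2j\leq h_0/4\leq h\leq h_0$ and $J\leq22h$. With $S(x)=\sum_{i=0}^Jx^i/i!$, define
$$
p=2F_m^{\,j}F_{m'}^{\,J},\qquad q=pS+\big(2-2F_m\big)^j .
$$
The degrees are at most $j(m-1)+J(m'-1)+J\leq2mj+J$, as claimed. We have
$0\leq1-e^{-x}S(x)\leq1$ for $x\geq0$, and
\begin{equation}\label{tail}
1-e^{-x}S(x)\leq\frac{x^{J+1}}{(J+1)!}\leq e^{-J}\qquad(0\leq x\leq eh),
\end{equation}
because $e^3<21$.

\emph{The lower bound for $q$.} Both terms of $q$ are nonnegative, and the second is at
least $1$ where $F_m\leq1/2$. Elsewhere $x\leq2h$, so $F_m^j\geq e^{-jx/h}\geq e^{-x/2}$.
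If $m'=1$, then $F_{m'}=1$. If $m'\geq2$, then $m'\leq2mj/J$, whence
$h'\geq hJ^2/(4j^2)\geq21J$ and $F_{m'}^J\geq e^{-x/21}$. In both cases $p\geq2e^{-x}$,
and (\ref{tail}) gives $pS\geq2(1-e^{-J})\geq1$.

\emph{The approximation error.} We have
$$
qe^{-x}-p=e^{-x}(2-2F_m)^j-p\,(1-e^{-x}S),
$$
a difference of two nonnegative terms. By (\ref{fejer}) the first is at most
$$
e^{-x}\Big(\frac{2x}{3h}\Big)^j\leq\Big(\frac{2j}{3eh}\Big)^j\leq e^{-j}.
$$
The second is at most $2e^{-J}$ for $x\leq eh$ by (\ref{tail}), and at most
$2F_m^j\leq2e^{-j}$ for $x\geq eh$. Thus the error is at most $2e^{-j}\leq\eps/4$.

\emph{The upper bound for $q$.} We have $S(x)\leq e^J\max\{1,x/J\}^J$. From
(\ref{fejer}) and $h'\leq hJ^2/j^2$ it follows that
$$
F_{m'}(x)\max\{1,x/J\}\leq\max\{1,h'/J\}\leq22h^2/j^2 .
$$
Therefore $q\leq2(22eh^2/j^2)^J+2^j\leq3(8h/j)^{2J}$, and
$\log q\leq45h\log(8h/j)$.
\end{proof}

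To finish the proof of Theorem~\ref{thm:exp}, take
$h_0=\min\{w/100,(L\ell^2)^{1/3}\}\leq L$. Then both $h_0$ and $\ell\sqrt{L/h_0}$ are at
most a constant times the right-hand side of (\ref{law2}). Note also that $j\leq3\ell$.

If $h_0<8j$, then $\sqrt{L\ell}\lesssim\ell\sqrt{L/h_0}$. In this case we take $q=1$ and
the polynomial approximation of degree $O(\sqrt{L\ell})$ quoted after the theorem. If
$h_0\geq8j$, we take $p,q$ from Lemma~\ref{lem:upper}. For $\delta>0$ we have
$\Lambda\geq w\geq800\ell$ and
$$
\log q\leq0.45\,w\log(e\Lambda/\ell)=0.45\,\Lambda\leq\Lambda-\ell-\log2 .
$$
So (\ref{pq}) holds in either case, and Proposition~\ref{prop:classical} gives the upper
bound. \qed

\section{Certificates for approximating $f(A)v$}\label{sec:5}

We now turn to guarantees that use more than $y$. A Krylov or Krylov-like decomposition
records the action of $A$ on a subspace. An error bound derived from it, and from
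$spec(A)\subset\Omega$, is valid for every matrix that acts in the same way on that
subspace. This leads to the following notion.

\begin{defn}
A \emph{$k$-certificate of accuracy $\eps$} for $(A,v)$ consists of a vector $y$ and a
subspace $U\subset\R^N$ of dimension at most $k$ such that $\norm{f(B)v-y}\leq\eps$ for
every symmetric $B\in\R^{N\times N}$ with $spec(B)\subset\Omega$ and $B|_U=A|_U$. We
denote by $\eps_k(f)$ the infimum of all $\eps$ for which every pair $(A,v)$, with
$spec(A)\subset\Omega$ and $\norm v=1$, has such a certificate.
\end{defn}

The subspace may be chosen with full knowledge of $A$, and the work of finding it is not
counted. Any deterministic procedure that guarantees $\norm{E}\leq\eps$ after $k$
products, whatever untrusted auxiliary data it was given, produces a $k$-certificate. It
may also replace products by solves with $A-sI$ for real $s\notin\Omega$, since a solve
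reveals only the action of $A$ on the solution. The restriction to deterministic
guarantees is essential, because one random product can verify a supplied copy of $A$
\cite{Freivalds}.

\subsection{Certificates and rational approximation}

Let $r_k(f)$ and $\pi_d(f)$ be the errors of best uniform approximation to $f$ on
$\Omega$ by real rational functions of type $(k,k)$ and by polynomials of degree $d$.
We need the following form of the balanced truncation bound; see \cite{Glover} and
\cite[Ch.~7]{ZDG}. It passes from the half-plane to the disc by the bilinear
transformation, which preserves degrees and Hankel singular values.

\begin{prop}\label{prop:glover}
Let $G(z)=\sum_{j=1}^dc_jz^{-j}$ have real coefficients, and let
$\sigma_1\geq\cdots\geq\sigma_d$ be the singular values of
$H=(c_{i+j-1})_{i,j=1}^d$, where $c_j=0$ for $j>d$. For each $k\geq0$ there is a real
rational function $\hat G$ of degree at most $k$, without poles in $\abs z\geq1$, such
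that $|G-\hat G|\leq2\sum_{j>k}\sigma_j$ on $\abs z=1$.
\end{prop}

\begin{theorem}\label{thm:cert}
For every continuous $f$ on $\Omega$ and all $k\geq0$ and $d\geq1$,
\begin{equation}\label{cert}
\eps_k(f)\leq r_k(f)\leq21\,d^{3/2}\big(\eps_k(f)+\pi_d(f)\big).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality is the familiar exactness of rational Krylov subspaces
\cite{Guettel}. Let $r=p/q$ be of type $(k,k)$ with $q\neq0$ on $\Omega$. Put
$u=q(A)^{-1}v$, $U=span\{u,\ldots,A^{k-1}u\}$ and $y=p(A)u$. If $B|_U=A|_U$, then
$B^ju=A^ju$ for $j\leq k$. Hence $q(B)u=v$ and $y=r(B)v$, so that
$\norm{f(B)v-y}\leq\max_\Omega\abs{f-r}$.

For the second inequality we may assume $\Omega=[-1,1]$. We may also assume $k<d$, since
otherwise $r_k(f)\leq\pi_d(f)$. Let $N=5d$, and let $Z$ be the orthogonal matrix with
$Ze_i=e_{i+1}$ for $i<N$ and $Ze_N=-e_1$. Its eigenvalues are the $N$th roots of $-1$.
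We consider the single pair
\begin{equation}\label{hard}
A=\tfrac12(Z+Z^T),\qquad v=e_1 .
\end{equation}
Let $(y,U)$ be a $k$-certificate of accuracy $\eps$ for it. Let $P$ be the best
polynomial approximation to $f$ of degree $d$. Then $(y,U)$ is a certificate for $P$ of
accuracy $\eps'=\eps+\pi_d(f)$. Write
$$
F(z)=P\Big(\frac{z+z^{-1}}2\Big)=c_0+\sum_{j=1}^dc_j(z^j+z^{-j}),
$$
so that $P(A)=F(Z)$.

\emph{Step 1: matrices that agree with $A$ on $U$.} Put $V=U+Z^TU$, so that
$\dim V\leq2k$ and $\dim(V+ZV)\leq3k$. Suppose that a real orthogonal matrix $Z'$ agrees
with $Z$ on $V$. For $u\in U$ we have $Z'u=Zu$ and $Z'Z^Tu=u$, hence $Z'^Tu=Z^Tu$. So
$B=(Z'+Z'^T)/2$ agrees with $A$ on $U$, and its spectrum lies in $[-1,1]$. The
certificate applies to both matrices, and gives
\begin{equation}\label{close}
\norm{P(B)v-P(A)v}\leq2\eps' .
\end{equation}

\emph{Step 2: prescribing an eigenvalue.} Let $V_{\mathbb C}$ be the complexification of
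$V$, let $\abs\zeta=1$, and let $\psi\in\mathbb C^N$ be any unit vector orthogonal to
$(Z-\zeta I)V_{\mathbb C}$. Since $N>3k+4$, there is a real unit vector $\chi$ orthogonal
to $V+ZV$, $v$, $P(A)v$, $\mathrm{Re}\,\psi$ and $\mathrm{Im}\,\psi$. Put
$\tilde\psi=\psi+\alpha\chi$ with $\alpha^2=-\psi^T\psi$. Then
$$
\tilde\psi^T\tilde\psi=0,\qquad\|\tilde\psi\|\leq\sqrt2,\qquad
(\zeta\tilde\psi)^*Zu=\tilde\psi^*u\quad(u\in V).
$$
These relations show that the assignment $u\mapsto Zu$ for $u\in V$,
$\mathrm{Re}\,\tilde\psi\mapsto\mathrm{Re}(\zeta\tilde\psi)$,
$\mathrm{Im}\,\tilde\psi\mapsto\mathrm{Im}(\zeta\tilde\psi)$ preserves all inner products.
It therefore extends to a real orthogonal matrix $Z'$ with $Z'\tilde\psi=\zeta\tilde\psi$.
The corresponding $B$ satisfies $\tilde\psi^*P(B)=F(\zeta)\tilde\psi^*$. By (\ref{close})
and the choice of $\chi$,
$$
\abs{\psi^*\big(F(Z)-F(\zeta)I\big)v}
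=\abs{\tilde\psi^*\big(P(A)-P(B)\big)v}\leq2\sqrt2\,\eps' .
$$
As $\psi$ was arbitrary, $(F(Z)-F(\zeta)I)v$ is within $2\sqrt2\,\eps'$ of
$(Z-\zeta I)V_{\mathbb C}$.

\emph{Step 3: a matrix of nearly low rank.} Let $\zeta$ run through the $N$th roots of
unity. Then $\norm{(Z-\zeta I)^{-1}}=1/(2\sin(\pi/2N))\leq N/2$. So each vector
$$
\phi_\zeta=(Z-\zeta I)^{-1}\big(F(Z)-F(\zeta)I\big)v
$$
is within $\sqrt2N\eps'$ of $V_{\mathbb C}$. Hence the $N\times N$ matrix $\Phi$ with
columns $\phi_\zeta/\sqrt N$ is within Frobenius distance $\sqrt2N\eps'$ of a matrix of
rank at most $2k$. On the other hand,
$$
\frac{F(z)-F(\zeta)}{z-\zeta}
=\sum_{i,j=1}^dc_{i+j-1}\big(z^{i-1}\zeta^{j-1}-z^{-i}\zeta^{-j}\big).
$$
The vectors $Z^iv$, $-d\leq i<d$, are orthonormal, and so are the vectors
$(\zeta^j/\sqrt N)_\zeta$, $-d\leq j<d$. Thus the nonzero singular values of $\Phi$ are
those of $H\oplus(-H)$, with $H$ as in Proposition~\ref{prop:glover}. The Eckart--Young
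theorem gives $2\sum_{j>k}\sigma_j^2\leq2N^2\eps'^2$, and therefore
$$
\sum_{j>k}\sigma_j\leq\sqrt d\,N\eps'=5d^{3/2}\eps' .
$$

\emph{Step 4: the rational approximation.} Take $\hat G$ from
Proposition~\ref{prop:glover}. The function $c_0+\hat G(z)+\hat G(1/z)$ has degree at most
$2k$ and is invariant under $z\mapsto1/z$. It is therefore a real rational function of
$x=(z+z^{-1})/2$ of type $(k,k)$. On $[-1,1]$ it differs from $P$ by at most
$20d^{3/2}\eps'$. So $r_k(f)\leq20d^{3/2}\eps'+\pi_d(f)\leq21d^{3/2}\eps'$.
\end{proof}

\begin{cor}
If $f$ is analytic on $\Omega$ and not rational, there is $c>0$, depending on $f$ and
$\Omega$, such that for all large $k$
$$
\frac{c\,r_k(f)}{\log^{3/2}(1/r_k(f))}\leq\eps_k(f)\leq r_k(f).
$$
\end{cor}

\begin{proof}
The errors $\pi_d(f)$ decay geometrically. So we can choose $d=O(\log(1/r_k(f)))$ in
(\ref{cert}) with $21d^{3/2}\pi_d(f)\leq r_k(f)/2$.
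\end{proof}

\begin{rem}
The vectors $\phi_\zeta$ are the analogue on the unit circle of the vectors
$\phi_1(A)v$, $\phi_1(z)=f[z,z_0]$, from which Jia and Lv \cite{JiaLv} build their error
expansion. Step~3 says that a subspace can certify $f(A)v$ only if its enlargement $V$
nearly contains these vectors for all the nodes at once.
\end{rem}

\begin{rem}
One auxiliary vector is enough to carry a nearly optimal certificate. For every vector
$u$, trusted or not, and $r=p/q$ as above,
$$
\norm{f(A)v-p(A)u}\leq\max_\Omega\abs{f-r}+\max_\Omega\abs r\,\norm{v-q(A)u},
$$
and $p(A)u$ and $q(A)u$ together cost $k$ products.
\end{rem}

\subsection{The exponential of a positive semidefinite matrix}

The definitions of $\eps_k$ and $r_k$ make sense for $\Omega=[0,\infty)$. For
$f(x)=e^{-x}$ on this set, Gonchar and Rakhmanov \cite{GR} proved that
$r_k^{1/k}\to1/\kappa$, where $\kappa=9.28903\ldots$.

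\begin{theorem}\label{thm:halphen}
For $f(x)=e^{-x}$ and $\Omega=[0,\infty)$ we have
$\lim_{k\to\infty}\eps_k(f)^{1/k}=1/\kappa$.
\end{theorem}

\begin{proof}
The inequality $\eps_k\leq r_k$ is proved as before. For the converse, put
$$
\hat f(t)=\exp\Big(-\frac{1+t}{1-t}\Big)\quad(-1\leq t<1),\qquad\hat f(1)=0 .
$$
A M\"obius change of variable gives $r_k(\hat f)=r_k(f)$. Let $(\hat A,v)$ be the pair
(\ref{hard}). As $1\notin spec(\hat A)$, the matrix $A=(I+\hat A)(I-\hat A)^{-1}$ is
positive semidefinite, and $\hat A=I-2(A+I)^{-1}$.

Let $(y,U)$ be a $k$-certificate of accuracy $\eps$ for $f$ and $(A,v)$, and put
$\hat U=(A+I)U$. Suppose that a symmetric $\hat B$ with spectrum in $[-1,1)$ agrees with
$\hat A$ on $\hat U$. Then $B=(I+\hat B)(I-\hat B)^{-1}$ satisfies
$(B+I)^{-1}(A+I)u=u$ for $u\in U$, so it agrees with $A$ on $U$. Hence
$\|\hat f(\hat B)v-y\|\leq\eps$. If $1\in spec(\hat B)$, the same bound follows by
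applying this to $(1-\theta)\hat B+\theta\hat A$ and letting $\theta\downarrow0$. So
$(y,\hat U)$ is a certificate for $\hat f$ and $(\hat A,v)$, and the proof of
Theorem~\ref{thm:cert} gives
\begin{equation}\label{hat}
r_k(f)\leq21d^{3/2}\big(\eps_k(f)+\pi_d(\hat f)\big).
\end{equation}

It remains to bound $\pi_d(\hat f)$. Let $s=1-t\in(0,2]$. On the disc
$\abs{z-t}\leq s/2$ we have $\mathrm{Re}\,(1-z)^{-1}\geq2/(3s)$, and so
$|\hat f(z)|\leq e^{1-1/s}$. Cauchy's estimate gives
$$
|\hat f^{(j)}(t)|\leq j!\,(2/s)^je^{1-1/s}\leq e\,2^j(j!)^2 .
$$
Jackson's theorem \cite[Ch.~4]{Cheney} states that, for $d\geq j$,
$$
\pi_d(\hat f)\leq\frac{(\pi/2)^j\max|\hat f^{(j)}|}{(d+1)d\cdots(d-j+2)}.
$$
With $j=\lfloor\sqrt d/4\rfloor$ this is at most $e(2\pi j^2/d)^j\leq e\,2^{-j}$. Take
$d=k^3$ in (\ref{hat}). Then $\pi_d(\hat f)$ decays faster than any geometric sequence in
$k$, and $\liminf\eps_k^{1/k}\geq1/\kappa$ follows.
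\end{proof}

\section{Conclusion}\label{sec:6}

For real symmetric matrices with spectrum in a known interval, we have shown that every
matrix-vector test of an approximation to $f(A)v$ can be replaced, at comparable cost, by
a polynomial residual, provided that it tolerates some error $\delta>0$. For
$e^{-\tau A}v$ with $spec(\tau A)\subset[0,L]$, in the range of Theorem~\ref{thm:exp},
checking a bare vector with $\delta$ a fixed power of $\eps$ takes order
$\sqrt{L\log(1/\eps)}$ products, and recognizing the exact answer takes order
$L^{1/3}\log^{2/3}(1/\eps)$. With a suitable auxiliary vector, a little more than one
product per decimal digit is asymptotically sufficient for all $L$, and no deterministic
certificate valid for all $L$ needs fewer. The reliance of practical error estimates on a
Krylov decomposition or a trajectory therefore cannot be removed without a large increase
in their worst-case cost.

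These results concern the absolute error in exact arithmetic, and the lower bounds use
matrices of large order. The residuals of Lemma~\ref{lem:upper} have a large ratio
$\max q/\min q$, and we make no claim about their behavior under rounding. We have not
determined the best constants in (\ref{law2}), nor the corresponding cost for nonnormal
matrices with a given field of values.

\small
\begin{thebibliography}{99}

\bibitem{survey} K.~Bergermann, M.~Fasi, S.~Gaudreault, X.~Liu, K.~Lund, S.~Pozza and
M.~Schweitzer, \emph{Computing the action of matrix functions}, arXiv:2612.30958, 2026.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities},
Springer, New York, 1995.

\bibitem{BGH} M.~A.~Botchev, V.~Grimm and M.~Hochbruck, \emph{Residual, restarting, and
Richardson iteration for the matrix exponential}, SIAM J. Sci. Comput., 35 (2013),
pp.~A1376--A1397.

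\bibitem{CGMM} T.~Chen, A.~Greenbaum, C.~Musco and C.~Musco, \emph{Error bounds for
Lanczos-based matrix function approximation}, SIAM J. Matrix Anal. Appl., 43 (2022),
pp.~787--811.

\bibitem{CGW} T.~Chen, A.~Greenbaum and N.~Wellen, \emph{Optimal polynomial approximation
to rational matrix functions using the Arnoldi algorithm}, arXiv:2306.17308, 2023.

\bibitem{Cheney} E.~W.~Cheney, \emph{Introduction to Approximation Theory}, McGraw-Hill,
New York, 1966.

\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan, \emph{Query
lower bounds for log-concave sampling}, J. ACM, 71 (2024).

\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer, \emph{The matrix-vector
complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{DGK} V.~Druskin, A.~Greenbaum and L.~Knizhnerman, \emph{Using nonorthogonal
Lanczos vectors in the computation of matrix functions}, SIAM J. Sci. Comput., 19 (1998),
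pp.~38--54.

\bibitem{Freivalds} R.~Freivalds, \emph{Probabilistic machines can use less running time},
in Information Processing 77, North-Holland, Amsterdam, 1977, pp.~839--842.

\bibitem{FS} A.~Frommer and M.~Schweitzer, \emph{Error bounds and estimates for Krylov
subspace approximations of Stieltjes matrix functions}, BIT, 56 (2016), pp.~865--892.

\bibitem{Glover} K.~Glover, \emph{All optimal Hankel-norm approximations of linear
multivariable systems and their $L^\infty$-error bounds}, Internat. J. Control, 39 (1984),
pp.~1115--1193.

\bibitem{GR} A.~A.~Gonchar and E.~A.~Rakhmanov, \emph{Equilibrium distributions and degree
of rational approximation of analytic functions}, Math. USSR-Sb., 62 (1989), pp.~305--348.

\bibitem{Guettel} S.~G\"uttel, \emph{Rational Krylov approximation of matrix functions:
numerical methods and optimal pole selection}, GAMM-Mitt., 36 (2013), pp.~8--31.

\bibitem{GKL} S.~G\"uttel, D.~Kressner and K.~Lund, \emph{Limited-memory polynomial
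methods for large-scale matrix functions}, GAMM-Mitt., 43 (2020); arXiv:2002.01682.

\bibitem{HL} M.~Hochbruck and C.~Lubich, \emph{On Krylov subspace approximations to the
matrix exponential operator}, SIAM J. Numer. Anal., 34 (1997), pp.~1911--1925.

\bibitem{JAK} T.~Jawecki, W.~Auzinger and O.~Koch, \emph{Computable upper error bounds for
Krylov approximations to matrix exponentials and associated $\varphi$-functions}, BIT, 60
(2020), pp.~157--197.

\bibitem{JiaLv} Z.~Jia and H.~Lv, \emph{A posteriori error estimates of Krylov subspace
approximations to matrix functions}, Numer. Algorithms, 69 (2015), pp.~1--28;
arXiv:1307.7219.

\bibitem{KS} E.~Krieger and M.~Schweitzer, \emph{A general framework for Krylov ODE
residuals with applications to randomized Krylov methods}, Electron. Trans. Numer. Anal.,
65 (2026), pp.~414--440.

\bibitem{MdW} U.~Mahadev and R.~de Wolf, \emph{Rational approximations and quantum
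algorithms with postselection}, Quantum Inf. Comput., 15 (2015), pp.~295--307.

\bibitem{NY} A.~S.~Nemirovsky and D.~B.~Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}, Wiley, New York, 1983.

\bibitem{Saad} Y.~Saad, \emph{Analysis of some Krylov subspace approximations to the
matrix exponential operator}, SIAM J. Numer. Anal., 29 (1992), pp.~209--228.

\bibitem{SV} S.~Sachdeva and N.~K.~Vishnoi, \emph{Faster algorithms via approximation
theory}, Found. Trends Theor. Comput. Sci., 9 (2014), pp.~125--210.

\bibitem{ST} E.~B.~Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields},
Springer, Berlin, 1997.

\bibitem{TG} L.~N.~Trefethen and M.~H.~Gutknecht, \emph{The Carath\'eodory--Fej\'er method
for real rational approximation}, SIAM J. Numer. Anal., 20 (1983), pp.~420--436.

\bibitem{ZDG} K.~Zhou, J.~C.~Doyle and K.~Glover, \emph{Robust and Optimal Control},
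Prentice Hall, Upper Saddle River, NJ, 1996.

\end{thebibliography}

\end{document}
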